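# The Limits of Lyapunov Optimization for Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far virtual-queue methods can go in contextual bandits with one long-term constraint, a fixed number of actions, and regression oracles with error $U$. Guo and Liu (2024) introduced such a method, LOE2D. They conjectured that regret or violation must be $\Omega(\min\{\sqrt{TU}/\varepsilon,\,T^{3/4}U^{1/4}\})$, where $\varepsilon$ is the Slater margin.

We consider all rules that price cost by a fixed nondecreasing function of the queue and play the greedy action with at least uniform probability. When the context law has at most $S$ stationary pieces, the best such rule, given $S$ and $\varepsilon$, has rate
$$\tilde\Theta\big(\min\{S\sqrt{TU},\ \sqrt{TU}/\varepsilon,\ T^{3/4}U^{1/4}\}\big).$$
The conjectured bound therefore fails for i.i.d. contexts, but holds for every convex Lyapunov function once the law may change often enough. LOE2D attains it, which improves its guarantee from $1/\varepsilon^2$ to $1/\varepsilon$.

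If the price may also depend on time and the queue may leak at a constant rate, the optimal rate under adaptively changing laws, given $\varepsilon$, is $\tilde\Theta(\min\{\sqrt{TU/\varepsilon},\,T^{3/5}U^{2/5}\})$. Our lower bounds concern these two classes of rules and are not claimed for unrestricted algorithms.

## 1. Introduction

In constrained contextual bandits (CCB), a learner sees a context, chooses an action, and receives a reward and a signed cost. It seeks a large total reward and a nonpositive total cost. Budgets, exposure quotas and baseline requirements all fit this model.

Lyapunov optimization handles the constraint with a single number. A virtual queue $Q_t$ records accumulated cost, and the derivative of a Lyapunov function at $Q_t$ serves as the price of cost. Guo and Liu (2024) combined a quadratic Lyapunov function with regression oracles. Their algorithm, LOE2D, has regret and violation $\tilde O(\min\{\sqrt{TU}/\varepsilon^2,T^{3/4}U^{1/4}\})$. They left open whether $1/\varepsilon^2$ can be reduced to $1/\varepsilon$, and their Remark 2 conjectures a lower bound of order
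$$\Gamma:=\min\{\sqrt{TU}/\varepsilon,\ T^{3/4}U^{1/4}\}.$$

The method leaves much freedom in the Lyapunov function, the exploration rule and the parameter schedule. Its one-step inequality also needs only a comparator that is feasible under the *current* context law, so it applies naturally when that law changes. This suggests the question:

*What is the best rate that any Lyapunov function can deliver, and is it the conjectured one?*

We determine this rate up to logarithmic factors (Table 1).

- **Every fixed Lyapunov function.** Call a rule *static* if its price is a fixed nondecreasing function of the queue. With $S$ stationary pieces, every static rule has regret or violation $\Omega(\min\{S\sqrt{TU},\Gamma\})$. Exploration may depend on the whole history, provided the greedy action keeps at least uniform probability. The hard instances have three actions and a context schedule fixed in advance.
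- **Matching upper bounds.** LOE2D attains $\tilde O(\Gamma)$ under arbitrarily changing laws, and this is tight for LOE2D even with a single context. An exponential Lyapunov function tuned to $S$ attains $\tilde O(S\sqrt{TU})$ without a Slater margin. The case $S=1$ refutes the conjecture in the i.i.d. model.
- **Time-varying Lyapunov functions.** Arbitrary dependence on time, together with a constant leak, improves the zero-margin rate under adaptively changing laws from $T^{3/4}U^{1/4}$ to $T^{3/5}U^{2/5}$, and no further.

**Table 1.** Worst-case maximum of regret and violation, up to logarithms, for three actions and $0\le\varepsilon\le1/12$. The last three rows are matching upper and lower bounds. The "best" rules may be tuned to $S$ and $\varepsilon$.

| Rule | Context law | Rate |
|---|---|---|
| LOE2D, bound of Guo and Liu (2024) | i.i.d. | at most $\min\{\sqrt{TU}/\varepsilon^2,T^{3/4}U^{1/4}\}$ |
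| LOE2D | i.i.d. or changing | $\Gamma$ |
| Best static rule | $S$ pieces | $\min\{S\sqrt{TU},\Gamma\}$ |
| Best rule with time dependence and constant leak | adaptively changing | $\min\{\sqrt{TU/\varepsilon},T^{3/5}U^{2/5}\}$ |

### Related works

**Constrained contextual bandits.** Han et al. (2023) and Slivkins et al. (2023) brought the regression approach of Foster and Rakhlin (2020) to constrained problems. Bernasconi et al. (2024) handle an unknown Slater margin by bounding the dual variables through regret on intervals. Our queue bound uses a related interval argument.

Guo et al. (2025) obtain $\tilde O(\sqrt T)$ regret and violation for i.i.d. contexts without Slater's condition, and Ben Yahmed (2026) adds instance-dependent bounds. Both assume optimistic estimates with pointwise confidence bounds. They thus already beat the conjectured rate under that stronger oracle assumption, whereas our upper bounds use only cumulative squared error.

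The closest later work is Sarkar and Sinha (2026), who treat adversarial contexts with a convex Lyapunov function and history-dependent exploration, and who also discuss the conjecture. They obtain square-root rates in several cases, including almost surely feasible comparators. For signed costs and a comparator feasible only in expectation, their general bound is of order $T^{3/4}U^{1/4}$. Theorem 1 shows that no choice of Lyapunov function improves this bound in their scheme (Remark 4). Theorem 3 improves it by adding a leak.

**Lyapunov optimization.** Neely (2010) gives the general theory. Exponential Lyapunov functions appear in Neely (2006) and Sinha and Vaze (2024), and damped dual updates in Mahdavi et al. (2012). We borrow both devices. In online convex optimization, Yu et al. (2026) reach square-root rates without Slater's condition through a *history-dependent* leak, which lies outside our classes. We know of no earlier lower bound for CCB that covers all convex Lyapunov functions and exceeds the statistical rate $\sqrt{TU}$.

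## 2. Problem Formulation

**Constrained contextual bandits.** There are $A$ actions and $T$ periods. In period $t$ the environment chooses a law $P_t$, possibly using the history, and draws $x_t\sim P_t$. The learner sees $x_t$, plays $a_t$, and observes a reward $r_t\in[0,1]$ and a cost $c_t\in[-1,1]$. An instance has *at most $S$ pieces* if $P_t$ changes at most $S-1$ times. The model of Guo and Liu (2024) is $S=1$.

**Assumption 1.** There are $f\in\mathcal F$ and $g\in\mathcal G$ such that, given the history and $(x_t,a_t)$, the means of $r_t$ and $c_t$ are $f(x_t,a_t)$ and $g(x_t,a_t)$.

For a randomized policy $\pi$, let $f(P,\pi)$ and $g(P,\pi)$ be its mean reward and cost under $P$. An instance has *margin* $\varepsilon\in[0,1]$ if for every $t$ some policy has $g(P_t,\pi)\le-\varepsilon$. Margin zero means feasibility, which we always assume. We set $1/0=\infty$.

**Regret and constraint violation.** With $\nu(P)=\sup\{f(P,\pi):g(P,\pi)\le0\}$, define
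$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\nu(P_t)-f(x_t,a_t)\big),\qquad \mathcal V(T)=\mathbb E\sum_{t=1}^Tg(x_t,a_t).$$

**Online regression oracles.** Before $x_t$ is drawn, the oracles supply functions $\hat f_t$ and $\hat g_t$ with values in $[0,1]$ and $[-1,1]$.

**Assumption 2.** With probability at least $1-T^{-2}$, both $\sum_t(\hat f_t-f)^2(x_t,a_t)$ and $\sum_t(\hat g_t-g)^2(x_t,a_t)$ are at most $U$.

An *instance* includes oracles and satisfies both assumptions. Throughout, $T$ exceeds an absolute constant and $\log T\le U\le T/\log T$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides logarithms and the dependence on $A$.

## 3. Lyapunov Rules

> **Lyapunov rule**
>
> **Initialization.** Fix a leak $\ell\in[0,1]$ and nondecreasing functions $\phi_1,\dots,\phi_T:[0,\infty)\to[0,\infty)$. They may depend on $T,U,\varepsilon,S,\mathcal F,\mathcal G$. Set $Q_1=0$.
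>
> For $t=1,\dots,T$:
> - **Index.** Set $\lambda_t=\phi_t(Q_t)$ and $\hat L_t(a)=\hat f_t(x_t,a)-\lambda_t\hat g_t(x_t,a)$.
> - **Decision.** Draw $a_t$ in any history-dependent way, subject to one condition: if $\hat L_t$ has a unique maximizer, it has probability at least $1/A$.
> - **Queue update.** Set $Q_{t+1}=\max\{Q_t+c_t-\ell,\,0\}$.

The rule is *static* if $\ell=0$ and $\phi_t=\phi$ for all $t$. The corresponding convex Lyapunov function is $\Phi(q)=\int_0^{\max\{q,0\}}\phi$. Greedy play, softmax, greedy play mixed with uniform exploration, and inverse gap weighting all meet the decision condition.

Our upper bounds use a time-independent $\phi$ and the violation-adaptive inverse gap weighting of Guo and Liu (2024):
$$\pi_t(a\mid x_t)=\Big(\eta_t+\frac{2\gamma}{1+\lambda_t}\big(\max_b\hat L_t(b)-\hat L_t(a)\big)\Big)^{-1},\tag{1}$$
where $\gamma>0$ and $\eta_t\in[1,A]$ normalizes the distribution. LOE2D is the static rule (1) with $\phi(q)=q/V$. Its published tuning is $V=\sqrt{TU\log T}$ and $\gamma=A\sqrt{T/U}$. We write
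$$B=24(AT/\gamma+\gamma U)\ge48\sqrt{TU}.$$

## 4. Theoretical Results

**Theorem 1 (static rules: lower bound).** Let $A=3$, $\varepsilon\in[0,1/12]$ and $S\ge1$. For every static rule there is an instance with margin $\varepsilon$ and at most $S$ pieces, fixed in advance, on which
$$\max\{\mathcal R(T),\mathcal V(T)\}=\Omega\big(\min\{S\sqrt{TU},\ \sqrt{TU}/\varepsilon,\ T^{3/4}U^{1/4}\}\big).$$
Moreover, let $\sqrt{TU}\le W\le10^{-5}T$. If a static rule has violation at most $W$ on all feasible i.i.d. instances, then it has regret $\Omega(T^{3/2}U^{1/2}/W)$ on some feasible instance with changing laws.

**Theorem 2 (static rules: upper bounds).**

(a) Let $0<V\le T$ and $\Lambda=\min\{1/\varepsilon,\sqrt{T/V}\}$. On every instance with margin $\varepsilon$, LOE2D satisfies
$$\mathcal R(T)=O(B\Lambda+B^2/V),\qquad\mathcal V(T)=O(V\Lambda+B).$$
With the published tuning, both are $\tilde O(\Gamma)$. For that tuning, $A=3$ and $\varepsilon\le1/12$, their maximum is $\Omega(\Gamma)$ on an instance with a single context.

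(b) Use the static rule (1) with $\phi(q)=e^{q/V}-1$, $\gamma=\sqrt{AT/U}$ and a suitable $V=O(SB\log^2T)$. On every feasible instance with at most $S$ pieces,
$$\mathcal R(T)=O(\sqrt{ATU}),\qquad\mathcal V(T)=O(S\sqrt{ATU}\log^3T).$$

**Theorem 3 (general Lyapunov rules).**

(a) Let $A=3$ and $\varepsilon\in[0,1/12]$. For every Lyapunov rule there is an instance with margin $\varepsilon$ and adaptively chosen laws on which
$$\max\{\mathcal R(T),\mathcal V(T)\}=\Omega\big(\min\{\sqrt{TU/\varepsilon},\ T^{3/5}U^{2/5}\}\big).$$

(b) Let $\sqrt{ATU}\le W\le T/4$. Use (1) with $\phi(q)=e^{q/V}-1$, $V=1200W$, $\gamma=AT/W$ and $\ell=4W/T$. On every instance with margin $\varepsilon$,
$$\mathcal R(T)=O\Big(W+\min\Big\{\frac{ATU}{\varepsilon W},\frac{A^2T^3U^2}{W^4}\Big\}\Big),\qquad\mathcal V(T)=O(W\log T).$$

The choice $W=\min\{\sqrt{ATU/\varepsilon},T^{3/5}(AU)^{2/5}\}$ makes (b) match (a). If this choice exceeds $T/4$, the trivial bound $T$ already matches.

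Likewise, LOE2D with $V=W^2/T$ and $\gamma=\sqrt{AT/U}$ attains the whole trade-off curve in Theorem 1 up to constants. With zero margin and unrestricted changes, the quadratic Lyapunov function is therefore optimal among static rules.

**Remark 4.** The lower bounds hold against one fixed policy that has zero mean cost at every context. The proof of Theorem 1 also applies unchanged to the unreflected queue $Q_{t+1}=Q_t+c_t$ of Sarkar and Sinha (2026), for any nondecreasing $\phi:\mathbb R\to\mathbb R$ with $\phi(0)\ge0$. We do not cover prices with further memory, or queues fed by predicted costs.

### 4.1. A Key Lemma of Queue Cycles

A rule with violation $W$ must charge a price of order $\Lambda=\min\{1/\varepsilon,T/W\}$ once its queue is of order $W$. The environment raises the queue to that level by offering trades at the rule's own price. It then poses a learning problem, on which every learner wastes cost of order $\sqrt{TU}$. Finally it lowers the queue, again at the rule's own price. The gains on the way up cancel the losses on the way down, but the wasted cost is repaid at price $\Lambda$.

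**Hard instances.** Let $\varepsilon\le1/12$ and $d=\lfloor U\rfloor$, and let $\theta\in\{1,2\}^d$ be unknown. In every context, action 3 is *safe*: it has reward $0$ and cost $-\varepsilon$. There are two types of context.

- In a *market context* $(r,h)\in[-\frac12,\frac12]\times[-1,1]$, feedback is deterministic. Action 1, *trade*, has reward $\frac12+r$ and cost $h$. Action 2, *hold*, has reward $\frac12$ and cost $0$. We call $(0,0)$ *idle*.
- In a *guessing context* $(i,\Delta)\in[d]\times[0,\frac12]$, actions 1 and 2 have reward $\frac12$ and costs in $\{-1,1\}$. The mean cost is $0$ for action $\theta_i$ and $\Delta$ for the other.

Thus $|\mathcal F|=1$ and $|\mathcal G|=2^d$. A *guessing phase* of length $m\ge 4d$ uses $\Delta=\frac12\sqrt{d/m}$ and draws $i$ uniformly and independently in each period. It is one stationary piece, and each of our instances has at most one such phase.

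The oracles predict $\Delta/2$ for the two unknown costs and are exact elsewhere. Their total squared error is at most $m\Delta^2/4\le U$.

The policy that holds in markets and plays $\theta_i$ otherwise has reward $\frac12$ and mean cost $0$. Hence
$$\mathcal R(T)\ge\mathbb E\sum_t\rho_t,\qquad \rho_t:=\tfrac12-f(x_t,a_t).$$

For $\delta\in(0,1]$ with $\delta\ge12\varepsilon$, the two *test instances* repeat the market contexts $(\frac14,\delta)$ and $(-\frac18,-\delta)$, respectively.

**Lemma 5.** Suppose a Lyapunov rule has regret at most $R$ and violation at most $W$ on the first test instance. Let $\Lambda=1/(4\delta)$, and let $H>0$ satisfy $H\ge W+2\varepsilon R$.

(a) At most $12H/\delta$ periods have $\phi_t(4H)<\Lambda$.

(b) If $H/\delta\le T/24$ and the regret on the second test instance is less than $T/48$, then $\ell\le8H/T$.

**Lemma 6.** For uniformly random $\theta$, any learner plays an action other than $\theta_i$ at least $m/4$ times in expectation during a guessing phase of length $m$.

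**Lemma 7 (queue cycle).** Let $H\ge\sqrt{TU}$, let $m$ be an integer with $100H\le m\le T/100$, and put
$$\delta=\max\{12\varepsilon,\,100H/m\},\qquad\Lambda=1/(4\delta).$$
Suppose a Lyapunov rule has regret at most $R$ and violation at most $W$ on both test instances, where $W+2\varepsilon R\le H$.

(a) If the rule is static, some instance with margin $\varepsilon$ and $O(H/\sqrt{mU})$ pieces, fixed in advance, has $\mathcal R(T)\ge\Lambda\sqrt{mU}/20$.

(b) If $R<T/48$, some instance with margin $\varepsilon$ has $\mathcal R(T)\ge\Lambda(\sqrt{mU}/20-322Hm/T)$.

The proofs are in Appendices A and B. The term $Hm/T$ bounds what time dependence and a leak can recover during a randomly placed cycle of length $O(m)$. It forces the environment to use shorter cycles, and this produces the exponent $3/5$.

### 4.2. Lower bounds

Let $M$ be the supremum of $\max\{\mathcal R(T),\mathcal V(T)\}$ over the hard instances allowed in the theorem being proved. In a guessing phase of length $T$, each mistake adds at least $\Delta$ to $\mathcal R(T)+\mathcal V(T)$. Lemma 6 gives $2M\ge\sqrt{Td}/8\ge\sqrt{TU}/9$. We may therefore take $R=W=M$ and $H=18M$ in Lemma 7.

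**Proof of Theorem 1.** Let $m=\lfloor T/100\rfloor$. If $100H>m$, then $M=\Omega(T)$. If the instance of Lemma 7(a) has more than $S$ pieces, then $M=\Omega(S\sqrt{TU})$. Otherwise
$$M=\Omega\big(\sqrt{TU}\min\{1/\varepsilon,\,T/M\}\big),$$
which gives $M=\Omega(\Gamma)$. For the trade-off, apply Lemma 7(a) with the same $m$, with $\varepsilon=0$, and with $H$ equal to the given violation bound. ∎

**Proof of Theorem 3(a).** We may assume $M<T/48$. Let $m=\lfloor10^{-9}T^2U/H^2\rfloor$, which is at most $T/100$. If $m<100H$, then $M=\Omega(T^{2/3}U^{1/3})$, which suffices. Otherwise Lemma 7(b) applies, and $322Hm/T\le\sqrt{mU}/40$. Therefore
$$M\ge\frac{\Lambda\sqrt{mU}}{40}=\Omega\Big(\min\Big\{\frac1\varepsilon,\frac{T^2U}{M^3}\Big\}\frac{TU}{M}\Big).$$
So either $M^2=\Omega(TU/\varepsilon)$ or $M^5=\Omega(T^3U^2)$. ∎

**Proof of the lower bound in Theorem 2(a).** Use the first test instance with $\delta=\max\{12\varepsilon,\sqrt{V/T}\}$, and put $H=\max\{2\mathcal R(T),2\mathcal V(T),1\}$. By Lemma 5(a), either $4H/V\ge1/(4\delta)$ or $T\le12H/\delta$. In both cases $H\ge V/(16\delta)=\Omega(\Gamma)$. ∎

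### 4.3. Upper bounds

Consider a rule using (1). Let $f_t=f(P_t,\pi_t)$ and $g_t=g(P_t,\pi_t)$. Let $e_t\in[0,5]$ be the sum of the two squared oracle errors in period $t$, and let $\bar e_t$ be its conditional mean before $x_t$ is drawn. Put
$$w_t=1+\lambda_t,\qquad \xi_t=A/\gamma+\gamma\bar e_t.$$

We use the inverse gap weighting inequality (Foster and Rakhlin, 2020; 2023, Proposition 9). If $p(a)=(\eta+2\gamma(\max\hat y-\hat y(a)))^{-1}$ is a probability vector, then every $y\in\mathbb R^A$ satisfies
$$\max y-\mathbb E_py\le A/\gamma+\gamma\mathbb E_p(\hat y-y)^2.$$
Apply it to $y=(f-\lambda_tg)/w_t$ and integrate over $P_t$. This gives a form of the key inequality of Guo and Liu (2024), valid on every sample path for all policies $\pi$ simultaneously:
$$f(P_t,\pi)-\lambda_tg(P_t,\pi)\le f_t-\lambda_tg_t+w_t\xi_t.\tag{2}$$
In particular,
$$\sigma_t:=f_t-\lambda_tg_t+w_t\xi_t-\nu(P_t)\ge0.$$
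The usual drift analysis discards $\sigma_t$. Theorems 2(b) and 3(b) depend on keeping it.

**Lemma 8.** Let $\phi(q)=q/V$, or let $\phi(q)=e^{q/V}-1$ with $V\ge2$. There is a random time $\tau\le T$ with the following properties, where $Q^*=\max_{t\le\tau+1}Q_t$.

(a) On every path, $\sum_{t\le\tau}\bar e_t\le24U$ and $\sum_{t\le\tau}\xi_t\le B$. Also $|\sum_{t\in I}(c_t-g_t)|\le B$ for every interval $I\subseteq[1,\tau]$.

(b) If $\phi(q)\ge\Lambda\ge1$, then $Q^*\le q+T(1/\Lambda-\varepsilon)^++4B$ on every path.

(c) We have $\mathcal V(T)\le\mathbb EQ^*+\ell T+1$ and $\mathcal R(T)\le1+\mathbb EZ$, where
$$Z=\sum_{t\le\tau}\big(w_t\xi_t+4\phi'(Q_t)-\sigma_t-\ell\lambda_t\big)-\Phi(Q_{\tau+1}).$$

The proof is in Appendix C. Part (b) charges the oracle error once for a whole excursion of the queue. The multi-step drift analysis charges it once per window, and this is the source of its extra factor $1/\varepsilon$.

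**Proof of the upper bound in Theorem 2(a).** Take $q=V\Lambda$. Since $T(1/\Lambda-\varepsilon)^+\le V\Lambda$, Lemma 8(b) gives $Q^*\le2V\Lambda+4B$. This bounds the violation. For the regret,
$$Z\le(1+Q^*/V)B+4T/V=O(B\Lambda+B^2/V).\qquad∎$$

Theorems 2(b) and 3(b) are proved in Appendix D.

## 5. Conclusion

The rate conjectured by Guo and Liu (2024) is, up to logarithms, the exact rate of LOE2D. It is also the best rate of any static rule when the context law changes freely. The obstruction is that the price retraces its path as the queue drains, so learning errors made at a high price are never recovered. Few changes of law weaken this obstruction, and so do time dependence and a constant leak. It remains open whether the same rates hold with several constraints.

## References

A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

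M. Bernasconi, M. Castiglioni, and A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

H. Guo and X. Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, 2024.

H. Guo, L. Zu, and X. Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, 2025.

Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*, 2023.

M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.

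M. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE JSAC*, 2006.

M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

A. Slivkins, K. A. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## Appendix A. Proof of Lemmas 5 and 6

**Lemma 5(a).** Let $n_1$ and $n_3$ count trades and safe plays on the first test instance. Then
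$$R\ge\mathbb E[n_3/2-n_1/4],\qquad W\ge\mathbb E[\delta n_1-\varepsilon n_3].$$
Hence $H\ge(\delta-\varepsilon/2)\mathbb En_1$, and so $\mathbb En_1\le2H/\delta$. Since $Q_t\le\delta n_1$, Markov's inequality gives $\mathbb P(Q_t\le4H)\ge1/2$ for every $t$.

Whenever $\lambda_t<\Lambda$, trade is the unique maximizer, because $\frac34-\lambda_t\delta>\frac12>\lambda_t\varepsilon$. Each period with $\phi_t(4H)<\Lambda$ therefore contributes at least $1/6$ to $\mathbb En_1$. There are at most $12H/\delta$ such periods.

**Lemma 5(b).** Suppose $\ell>8H/T$. Each period that ends with a positive queue removes the full leak $\ell$. On the first test instance, the number of periods with $Q_t>0$ is thus at most $\delta n_1/\ell$, whose mean is at most $T/4$. If $n_0$ periods have $\phi_t(0)<\Lambda$, then
$$(n_0-T/4)/3\le\mathbb En_1\le T/12,$$
so $n_0\le T/2$.

In all other periods, $\lambda_t\ge\Lambda$ whatever the queue. On the second test instance, trade is then the unique maximizer and has $\rho_t=1/8$. No action has $\rho_t<0$ on that instance. Its regret is therefore at least $\frac T2\cdot\frac13\cdot\frac18=T/48$, a contradiction. ∎

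**Lemma 6.** We use Assouad's method. Compare two values of $\theta$ that differ only in coordinate $i$. The divergence between $\pm1$ variables with means $0$ and $\Delta$, in either order, is at most $4\Delta^2/3$. Coordinate $i$ is visited $m/d$ times in expectation. The histories before any period of the phase thus have divergence at most $1/3$, and total variation less than $1/2$ by Pinsker's inequality.

The current coordinate is independent of that history. Given that it equals $i$, the two mistake probabilities sum to at least $1/2$. Averaging over $\theta$ and $i$ gives mistake probability at least $1/4$ in each period. ∎

## Appendix B. Proof of Lemma 7

**Parameters.** Put
$$N=\Big\lfloor\frac{\sqrt{mU}}{100\delta}\Big\rfloor,\quad\kappa=N\delta,\quad K=\lceil4H/\kappa\rceil,\quad z_k=k\kappa,\quad L=16N.$$
Since $\delta\le1$, $m\ge100\sqrt T$ and $T$ is large,
$$N\ge16\log T,\qquad\frac{\sqrt{mU}}{200}\le\kappa\le\frac{\sqrt{mU}}{100},\qquad4H\le z_K\le5H,\qquad KL\le m.$$
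Also $\Lambda\varepsilon\le1/48$ and $\Lambda\Delta\le1/4$. By Lemma 5(a), at most $m$ periods have $\phi_t(z_K)<\Lambda$.

**Offers.** For a price $p\in[0,\Lambda]$, the *up-offer* is the market context $(p\delta+1/T,\delta)$, and the *down-offer* is $(-p\delta+1/T,-\delta)$. Call a period *favored* if it has an up-offer with $\lambda_t\le p$, or a down-offer with $\lambda_t\ge p$.

In a favored period, trade has index $\frac12+|p-\lambda_t|\delta+1/T$. This exceeds both $\frac12$ and $\lambda_t\varepsilon$, so the rule trades with probability at least $1/3$.

**The cycle.** Divide time into blocks of $L$ periods. Let $p_{j,k}$ be a median of $\min\{\Lambda,\phi_t(z_k)\}$ over the periods $t$ of block $j$. Put $J=\lfloor T/(2L)\rfloor$. For an offset $j\in[J]$, present the following phases.

1. *Wait.* The first $j$ blocks are idle.
2. *Ascent.* For $k=1,\dots,K$, block $j+k$ has the up-offer at price $p_k^\uparrow=p_{j+k,k}$.
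3. *Guess.* Present a guessing phase of length $m$.
4. *Plateau.* Present the down-offer at price $\Lambda$ for between $10m$ and $11m$ periods, ending with block $j+b$. Choose $b$ independently of $j$.
5. *Descent.* For $k=K-1,\dots,0$, block $j+b+K-k$ has the down-offer at price $p_k^\downarrow=p_{j+b+K-k,k}$.
6. *Finish.* The remaining periods are idle.

Phases 2–5 start from an empty queue and last at most $14m$ periods, so the schedule fits in the horizon.

For part (a) we use this schedule as it stands. It is fixed in advance and has at most $2K+4=O(H/\sqrt{mU})$ pieces. For part (b) we use a *capped* version: after $N$ trades in an ascent or descent block, the rest of that block is idle.

**A good event.** Let $\mathcal E$ be the event that both of the following hold:

(i) every interval containing $n$ favored periods contains at least $n/4-N/2$ trades in those periods;

(ii) every final segment of the guessing phase has total cost at most $\delta m$.

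For (i), the trade indicator $\chi$ of a favored period satisfies $\mathbb E[e^{(1/4-\chi)/2}\mid\text{past}]\le1$. A fixed interval therefore fails with probability at most $e^{-N/4}\le T^{-4}$.

For (ii), the Azuma–Hoeffding inequality bounds the cost of a fixed segment by $m\Delta+\sqrt{6m\log T}\le3\sqrt{mU}\le\delta m$, except with probability $T^{-3}$. A union bound gives $\mathbb P(\mathcal E^c)\le2T^{-2}$.

**The queue returns to zero.** Let $v_K$ be the queue after the plateau, and let $v_k$ be the queue after descent block $k$. We claim that on $\mathcal E$, in both versions,
$$v_k\le z_k\qquad(0\le k\le K).\tag{3}$$

The queue does not increase in phases 4 and 5. By (ii), it enters the plateau at most $\delta KL+\delta m\le2\delta m$. If $v_K>z_K$, at least $9m$ plateau periods are favored. By (i) there are then at least $2m$ trades, which would empty the queue. Hence $v_K\le z_K$.

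Next suppose $v_{k+1}\le z_{k+1}$ and $v_k>z_k$. Then descent block $k$ has fewer than $N$ trades, so its offer stays open. At least $L/2=8N$ of its periods have $\lambda_t\ge\phi_t(z_k)\ge p_k^\downarrow$. By (i) there are more than $N$ trades, a contradiction. This proves (3).

**The cost of learning.** Let $Y$ be the sum of $\rho_t+\Lambda c_t$ over the guessing phase. A correct action contributes mean $0$. The other guess contributes mean $\Lambda\Delta$, and the safe action contributes $\frac12-\Lambda\varepsilon\ge\Lambda\Delta$. By Lemma 6, for uniform $\theta$ and every offset,
$$\mathbb EY\ge\Lambda\Delta m/4\ge\Lambda\sqrt{mU}/9.\tag{4}$$

**Part (a).** For a static rule, the prices at level $k$ equal $p_k=\min\{\Lambda,\phi(z_k)\}$. They are nondecreasing in $k$, and $p_K=\Lambda$. Let $u_k$ be the queue after ascent block $k$, with $u_0=0$. We claim that on $\mathcal E$,
$$u_k\ge z_k-\kappa\quad\text{whenever }p_k<\Lambda.\tag{5}$$

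Argue by induction on $k$. Consider the longest final run of periods in ascent block $k$ with $Q_t\le z_k$, and let $n\ge0$ be its length. These periods are favored, so over the run the queue gains at least
$$\delta(n/4-N/2)-\varepsilon n\ge\delta(n/6-N/2).$$
If $n=L$, this is at least $\kappa$, and the induction hypothesis gives (5). Otherwise the run starts with a queue of at least $z_k-\varepsilon$, so $u_k\ge z_k-\varepsilon-\kappa/2\ge z_k-\kappa$.

Let $p(t)$ be the price offered in period $t$, with $p(t)=\Lambda$ in the guessing phase. Every offer period has $\rho_t\ge-p(t)c_t-1/T$, and idle periods have $\rho_t\ge0$. Since $c_t\le Q_{t+1}-Q_t$,
$$\sum_t\rho_t\ge Y-1-\sum_{\text{phases 2–5}}p(t)(Q_{t+1}-Q_t).$$
Summation by parts turns the last sum into
$$p_0v_0+\sum_{k=1}^K(p_k-p_{k-1})(v_k-u_{k-1}).$$
If $p_k>p_{k-1}$, then $p_{k-1}<\Lambda$, and (3) and (5) give $v_k-u_{k-1}\le2\kappa$. Thus on $\mathcal E$,
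$$\sum_t\rho_t\ge Y-1-2\kappa\Lambda.$$

Both sides are $O(\Lambda T)$ in absolute value on every path, so $\mathcal E^c$ changes expectations by $O(\Lambda/T)$. By (4) and $\kappa\le\sqrt{mU}/100$, the regret averaged over $\theta$ is at least $\Lambda\sqrt{mU}/20$. Some $\theta$ attains this bound.

**Part (b).** In the capped version, $Q_t\le z_k$ throughout ascent block $k$. If $p_k^\uparrow<\Lambda$, at least $8N$ periods of that block have $\lambda_t\le p_k^\uparrow$. By (i), the offer is then traded exactly $N$ times. Each descent offer is traded at most $N$ times.

A trade at price $p$ contributes $(\Lambda-p)\delta-1/T$ to $\rho_t+\Lambda c_t$ for an up-offer, and $-(\Lambda-p)\delta-1/T$ for a down-offer. All other market plays contribute a nonnegative amount. Moreover $c_t\le Q_{t+1}-Q_t+\ell$, so by (3) the total cost of phases 2–5 is at most $14m\ell$. Hence on $\mathcal E$,
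$$
\begin{aligned}
\sum_t\rho_t&\ge Y-1+\kappa\sum_{k=1}^K(\Lambda-p_k^\uparrow)-\kappa\sum_{k=0}^{K-1}(\Lambda-p_k^\downarrow)-14\Lambda m\ell\\
&\ge Y-1-\kappa\Lambda-\kappa\sum_{k=1}^{K-1}(p_k^\uparrow-p_k^\downarrow)-14\Lambda m\ell.
\end{aligned}
$$

Now draw $j$ uniformly from $[J]$. For fixed $k$, the prices $p_k^\uparrow$ and $p_k^\downarrow$ are terms of one sequence in $[0,\Lambda]$, a fixed distance of at most $14m/L$ apart. Their difference telescopes when summed over $j$, so
$$\mathbb E_j[p_k^\uparrow-p_k^\downarrow]\le\frac{14m\Lambda}{LJ}\le\frac{42\Lambda m}{T}.$$
Since $\kappa K\le5H$, these differences cost at most $210\Lambda Hm/T$ in total. By Lemma 5(b), the leak costs at most $112\Lambda Hm/T$. Apply (4) and treat $\mathcal E^c$ as in part (a). The claimed bound then holds on average over $(j,\theta)$, and hence for some pair. ∎

## Appendix C. Proof of Lemma 8

Let $X_t=\sum_{s\le t}(c_s-g_s)$, which is a martingale. Let $\tau$ be the largest $t\le T$ such that
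$$\sum_{s\le t}\bar e_s\le24U\quad\text{and}\quad|X_s|\le2\sqrt{TU}\ \text{ for all }s<t.$$
The event $\{t\le\tau\}$ is determined before $x_t$ is drawn.

**Part (a).** This follows from the definition of $\tau$, since $4\sqrt{TU}+2\le B$.

**Part (b).** Apply (2) to a policy with cost at most $-\varepsilon$. Whenever $Q_t>q$, we have $\lambda_t\ge\Lambda\ge1$ and $w_t\le2\lambda_t$, so
$$g_t\le1/\Lambda-\varepsilon+2\xi_t.$$
An excursion above $q$ starts at a value of at most $q+1$ and involves no reflection. By part (a), it gains at most $T(1/\Lambda-\varepsilon)^++3B$ up to time $\tau+1$.

**Part (c).** Since $e_t\in[0,5]$, the process $\exp\sum_{s\le t}(\bar e_s/10-e_s/5)$ is a supermartingale. Together with Assumption 2, this gives
$$\sum_t\bar e_t\le2\sum_te_t+20\log T\le24U$$
except with probability $2T^{-2}$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\max_t|X_t|>2\sqrt{TU})\le2e^{-2U}\le2T^{-2}$. Thus $\mathbb P(\tau<T)\le4T^{-2}$, and the periods after $\tau$ add at most $1$ to either metric.

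The violation bound now follows from $\sum_{t\le\tau}c_t\le Q_{\tau+1}+\ell T$.

For the regret, note that $\Phi(Q_{t+1})=\Phi(Q_t+c_t-\ell)$ and $c_t-\ell\in[-2,1]$. For either choice of $\phi$, Taylor's theorem gives
$$\Phi(Q_{t+1})-\Phi(Q_t)\le\lambda_t(c_t-\ell)+4\phi'(Q_t).$$
Add the identity $\nu(P_t)-f_t=w_t\xi_t-\sigma_t-\lambda_tg_t$ and sum over $t\le\tau$. The sum $\sum_{t\le\tau}\lambda_t(c_t-g_t)$ has mean zero, which proves the claim. ∎

## Appendix D. Proof of Theorems 2(b) and 3(b)

Both rules use $\phi(q)=e^{q/V}-1$ with $V\ge24B$, so $\phi'(Q_t)=w_t/V$. Put $w^*=e^{Q^*/V}$. Lemma 8(b) with $\Lambda=\min\{1/\varepsilon,T\}$ gives
$$Q^*\le V\log(1+\Lambda)+V,\qquad w^*\le e(1+\Lambda).\tag{6}$$
Both violation bounds follow from Lemma 8(c).

For the regret, every path falls into one of three cases.

- **Case 1:** $Q^*\le3V$. Then $w^*\le e^3$.
- **Case 2:** $Q^*>3V$ and $Q_{\tau+1}\ge Q^*-V$. Since $\Phi(q)\ge Ve^{q/V}/2$ for $q\ge2V$, we have $\Phi(Q_{\tau+1})\ge Vw^*/6\ge4Bw^*$.
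- **Case 3:** $Q^*>3V$ and $Q_{\tau+1}<Q^*-V$. Let the *fall* $I\subseteq[1,\tau]$ start at a period with $Q_t=Q^*$ and end with the period that first takes the queue below $Q^*-V$. On $I$, we have $w_t\ge w^*/3$ and $\lambda_t\ge w^*/4$.

**Theorem 2(b).** Set
$$n=\lceil\log_2T\rceil,\qquad K=2S(2n+1),\qquad V=30K^2B/S.$$
Since $4T/V\le B$,
$$Z\le2Bw^*-\sum_{t\le\tau}\sigma_t-\Phi(Q_{\tau+1}).$$
This is $O(B)$ in Case 1 and nonpositive in Case 2. It remains to show that $\sum_{t\le\tau}\sigma_t\ge2Bw^*$ in Case 3.

Let $y=V/K\ge4B$. For $1\le k\le K$, let $t_k$ be the first time after the start of the fall at which the queue is at most $Q^*-ky$. Let $I_k$ be the longest run of periods in $I$ that ends at $t_k-1$ and has
$$Q^*-ky<Q_t\le Q^*-(k-1)y.$$
These runs are nonempty, disjoint and ordered in time. The queue drops by at least $y-1$ over each, so Lemma 8(a) gives
$$\sum_{s\in I_k}(-g_s)\ge y-1-B\ge y/2.\tag{7}$$

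Split the runs into $2S$ groups of $2n+1$ consecutive runs. At least $S$ groups each lie within a single stationary piece. Each such group contains runs $I_k$ and $I_{k+2}$ with $|I_{k+2}|\le2|I_k|$, since otherwise its last run would be longer than $2^n\ge T$.

Fix such a pair, and take $t\in I_k$ and $s\in I_{k+2}$. Then $Q_t-Q_s\ge y$, so $\lambda_t-\lambda_s\ge w^*/(3K)$. As $P_s=P_t$, inequality (2) at time $t$ with $\pi=\pi_s$ gives
$$\sigma_t\ge\sigma_s-(\lambda_t-\lambda_s)g_s-w_s\xi_s.$$
Consequently
$$\sigma_t+w^*\xi_s\ge\frac{w^*}{3K}(-g_s),$$
where the case $g_s\ge0$ is trivial. Sum over $s$, average over $t$, and use (7):
$$2\sum_{t\in I_k}\sigma_t+w^*\sum_{s\in I_{k+2}}\xi_s\ge\frac{w^*V}{6K^2}=\frac{5Bw^*}{S}.$$
Adding this over $S$ groups gives $2\sum_{t\le\tau}\sigma_t+Bw^*\ge5Bw^*$, as required. Thus $\mathcal R(T)=O(B)=O(\sqrt{ATU})$. ∎

**Theorem 3(b).** Here $B\le48W$, so $V\ge24B$. Also $A/\gamma+4/V\le\ell/2$. Put $D=24\gamma U=24ATU/W\le B$. Using $w_t=1+\lambda_t$ and Lemma 8(a),
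$$Z\le2W+Dw^*-\sum_{t\le\tau}\big(\sigma_t+\ell\lambda_t/2\big)-\Phi(Q_{\tau+1}).$$
By (6), $Z=O(W+D/\varepsilon)$ on every path. This gives the first term in the minimum.

For the second term, $Z=O(W)$ in Cases 1 and 2. In Case 3, Lemma 8(a) gives
$$\sum_{t\in I}(-g_t)\ge V-\ell T-B\ge2V/3.$$
Since $\nu(P_t)-f_t\le1$, every $t\in I$ satisfies
$$\sigma_t+1\ge\max\{0,-\lambda_tg_t\}\ge\frac{w^*}4(-g_t).$$
Hence $\sum_{t\in I}\sigma_t+|I|\ge Vw^*/6$.

If $\sum_{t\in I}\sigma_t\ge Vw^*/12$, this sum absorbs $Dw^*$, and $Z\le2W$. Otherwise $|I|\ge Vw^*/12$, and the leak contributes
$$\sum_{t\in I}\frac{\ell\lambda_t}2\ge\frac{\ell V(w^*)^2}{96}=\frac{50W^2(w^*)^2}{T}.$$
Maximizing over $w^*$ gives
$$Z\le2W+\frac{D^2T}{200W^2}=O\Big(W+\frac{A^2T^3U^2}{W^4}\Big).\qquad∎$$
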